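# Minimax estimation in linear regression with ellipsoidal constraints and $k$-wise independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilczyński (2007) showed that, under a commutation condition, the minimax linear estimator of regression coefficients restricted to an ellipsoid $\beta'B\beta\le\rho$ is minimax among all estimators when the errors are merely uncorrelated with known variance. We determine how much independence this conclusion can bear. The loss and constraint matrices are arbitrary positive definite matrices, $X'X$ is fixed, and the leverages tend to zero. For 4-wise or 5-wise independent errors, the minimax linear estimator $K\widehat\beta_{\rm LS}$ is asymptotically minimax if and only if $K'BK^2$ is symmetric and no eigenvalue of $K$ exceeds $1/2$. Errors that are 3-wise independent are asymptotically as unfavourable as uncorrelated ones, while under 6-wise independence the linear estimator is never asymptotically minimax. The lower bounds hold even if every error is normal, and the non-minimaxity results require only two moments.

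*Keywords:* Linear regression; Minimax estimator; Limited independence

## 1. Introduction

Let
$$Y=X\beta+\epsilon \tag{1}$$
be a regression model with $n$ observations and a known design matrix $X\in R^{n\times p}$ of rank $p$. The unknown distribution $P$ of $\epsilon$ belongs to the class $\mathscr P$ of all distributions with mean zero and covariance matrix $\sigma^2I_n$, where $\sigma>0$ is known. Given positive definite matrices $A,B$ and a number $\rho>0$, the parameter space and the loss are
$$\Theta=\{\beta:\beta'B\beta\le\rho\},\qquad L(\widehat\beta,\beta)=(\widehat\beta-\beta)'A(\widehat\beta-\beta).$$
Write $R(\widehat\beta,\beta,P)$ for the risk. The minimax risk over a class $\mathscr E\subset\mathscr P$ is
$$r(\mathscr E)=\inf_{\widehat\beta}\ \sup_{P\in\mathscr E,\ \beta\in\Theta}R(\widehat\beta,\beta,P),$$
where $\widehat\beta$ ranges over all Borel estimators. The risk of a linear estimator does not depend on $P$, so the minimax linear risk $r_L$ is the same for every $\mathscr E$. It is attained by a rule $K\widehat\beta_{\rm LS}$, where $K$ is a $p\times p$ matrix and $\widehat\beta_{\rm LS}$ is the least-squares estimator.

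The linear problem goes back to Kuks and Olman (1971); see also Pilz (1986), Gaffke and Heiligers (1989) and Blaker (2000). For independent normal errors its solution is close to minimax in several senses (Pinsker, 1980; Donoho et al., 1990; Juditsky and Nemirovski, 2018), but already for $p=1$ it is not minimax (Casella and Strawderman, 1981; Bickel, 1981). In contrast, Wilczyński (2007) obtained the equality $r(\mathscr P)=r_L$ under the following assumption.

**Condition 1.** There is an orthonormal basis in which $X'X$, $A$ and $B$ are all diagonal.

He also gave a non-commuting example in which the equality persists. The least favourable errors in his theorem are discrete, and in general they are independent only after a rotation of the data. This raises the question of how far the class $\mathscr P$ can be reduced.

For $k\ge2$ let $\mathscr P_k$ consist of those $P\in\mathscr P$ under which any $k$ errors are independent. Let $\mathscr G_k\subset\mathscr P_k$ be the subclass in which each error is $N(0,\sigma^2)$. Sums of $k$-wise independent variables need not be asymptotically normal (Janson, 1988; Pruss, 1998), and their laws are connected with the moment problem (Benjamini et al., 2012; Derksen et al., 2024). The results for independent normal errors therefore do not determine $r(\mathscr G_k)$.

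All limits in $n$ are taken along designs for which
$$p,\ \sigma,\ \rho,\ A,\ B,\ S=X'X\ \text{ are fixed},\qquad \Delta=\max_i\,(XS^{-1}X')_{ii}\to0. \tag{2}$$
After rescaling, this is the setting in which $X'X$ is proportional to $n$ and the radius of $\Theta$ to $n^{-1/2}$, so that the constraint stays relevant.

Our main result is that, for $k=4$ and $k=5$, the risks $r(\mathscr G_k)$ and $r(\mathscr P_k)$ tend to $r_L$ exactly when the following holds.

**Condition 2.** (a) The matrix $K'BK^2$ is symmetric. (b) No eigenvalue of $K$ exceeds $1/2$.

Part (a) follows from Condition 1, and for non-singular $K$ it is equivalent to $AS^{-1}B=BS^{-1}A$. Thus a form of commutation becomes necessary. We also show that for $k\le3$ both risks have the same limit as $r(\mathscr P)$, and that for $k\ge6$ their upper limits are always smaller than $r_L$.

## 2. Main result

We first pass to a canonical form. Put $U=XS^{-1/2}$ and $\theta=S^{1/2}\beta/\sigma$. Throughout this section $Y,\epsilon,A,B$ stand for
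$$Y/\sigma,\qquad \epsilon/\sigma,\qquad \sigma^2S^{-1/2}AS^{-1/2},\qquad \sigma^2\rho^{-1}S^{-1/2}BS^{-1/2}.$$
This changes no risk. Now $\sigma=1$ and $\Theta=\{\theta:\theta'B\theta\le1\}$. If $u_i'$ are the rows of $U$, then
$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=u_i'\theta,\qquad \sum_iu_iu_i'=I,\qquad \max_i|u_i|^2=\Delta .$$
The least-squares estimator is $T=U'Y=\theta+\xi$, where $\xi=U'\epsilon$, and $K$ becomes $C=S^{1/2}KS^{-1/2}$.

The next theorem is known (cf. Pilz, 1986; Gaffke and Heiligers, 1989). We include the short argument for the form that we need.

**Theorem 1.** *A unique non-negative definite matrix $M$ maximizes $\operatorname{tr}\{AM(I+M)^{-1}\}$ subject to $\operatorname{tr}(BM)\le1$. It satisfies $\operatorname{tr}(BM)=1$, and the unique minimax linear estimator is $CT$ with $C=M(I+M)^{-1}$. If $G=(I-C)A(I-C)$ and $\lambda=\operatorname{tr}(GM)$, then $\lambda>0$, $G\le\lambda B$ and*
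$$R(CT,\theta,P)=r_L-\lambda+\theta'G\theta\le r_L-\lambda(1-\theta'B\theta). \tag{3}$$

**Proof.** The objective is strictly concave and its gradient at $M$ is $G>0$. Comparing $M$ with $\theta\theta'$ gives $\theta'G\theta\le\lambda$ on $\Theta$. Hence $\lambda>0$, $G\le\lambda B$ and $\operatorname{tr}(BM)=1$. The spectral decomposition of $B^{1/2}MB^{1/2}$ gives a prior on $\Theta$ with $E\theta\theta'=M$. For this prior $CT$ is the unique best linear estimator. Its risk $\operatorname{tr}(CAC)+\theta'G\theta$ has prior mean equal to its maximum over $\Theta$, which proves the remaining claims. □

Since $C$ is symmetric, Condition 2 says that $C$ commutes with $CBC$ and that $C\le I/2$.

For the lower bounds, let $\gamma_p$ be the standard normal law on $R^p$. Let $\mathscr Q_k$ be the class of laws $Q$ on $R^p$ such that
$$\int q\,dQ\le\int q\,d\gamma_p\quad\text{for every non-negative polynomial } q \text{ of degree at most } k.$$
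Let $v_k$ be the minimax risk for estimating $\theta\in\Theta$ from $\theta+\xi$ when the law of $\xi$ ranges over $\mathscr Q_k$. A non-negative polynomial has even degree, so
$$\mathscr Q_{2j+1}=\mathscr Q_{2j},\qquad v_{2j+1}=v_{2j}. \tag{4}$$

We use Theorem 1.1 of O'Donnell and Zhao (2018). It states that if $f$ is a probability density with respect to the uniform law on $\{-1,1\}^n$, with Fourier–Walsh coefficients $\hat f(J)$, then some density $\psi$ with uniform $k$-dimensional marginals satisfies
$$\|f-\psi\|_1\le2e^k\Big(\sum_{1\le|J|\le k}\hat f(J)^2\Big)^{1/2}. \tag{5}$$

**Lemma 1.** *Let $Q\in\mathscr Q_k$ have finite support, and let $s,\tau>0$ satisfy $s^2+\tau^2=1$. Let $\xi\sim Q$, $g\sim\gamma_p$ and $g^*\sim\gamma_n$ be independent. Under (2), the total variation distance between $\mathscr G_k$ and the law of*
$$\epsilon^*=U(s\xi+\tau g)+(I_n-UU')g^*$$
*tends to zero.*

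**Proof.** Fix $0<\eta<1$. On polynomials of degree at most $k$ define
$$\Lambda q=\int q\,d\gamma_p-(1-\eta)\int q\,dQ.$$
Then $\Lambda q>0$ for every non-zero $q\ge0$. Hence $\Lambda$ lies in the convex cone generated by point evaluations, for otherwise separation would give a non-zero $q\ge0$ with $\Lambda q\le0$. As $\Lambda1=\eta$, some finitely supported law $(1-\eta)Q+\eta Q'$ has normal moments up to order $k$. Since $\eta$ is arbitrary, we may assume that $Q$ itself has these moments. Then so does $\epsilon^*$.

The density of $\epsilon^*$ with respect to $\gamma_n$ is $F(x)=\phi(U'x)$, where
$$\phi(y)=\tau^{-p}E\exp\{|y|^2/2-|y-s\xi|^2/(2\tau^2)\}.$$
Because $\tau<1$, the function $\phi$ and all its derivatives are bounded. Expand $F=\sum_\alpha F_\alpha H_\alpha$ in the orthonormal Hermite basis of $L^2(\gamma_n)$. We have $F_0=1$ and $F_\alpha=0$ for $1\le|\alpha|\le k$. Moreover,
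$$\sum_\alpha F_\alpha^2\sum_i\alpha_i(\alpha_i-1)=\sum_i\|\partial_i^2F\|_2^2\le\sup_y\|\nabla^2\phi(y)\|^2\sum_i|u_i|^4=O(\Delta). \tag{6}$$

Write $x_i=a_i\varsigma_i$ with $a_i=|x_i|$ and $\varsigma_i=\pm1$, and put $f_a(\varsigma)=F(x)$. The function $\hat f_a(J)\prod_{i\in J}\varsigma_i$ is the sum of those terms $F_\alpha H_\alpha$ for which $\{i:\alpha_i\text{ is odd}\}=J$. If $|\alpha|>k$ and $\alpha$ has at most $k$ odd entries, then some $\alpha_i\ge2$. Therefore (6) gives, under $\gamma_n$,
$$E\big[(\hat f_a(\emptyset)-1)^2+W_a\big]=O(\Delta),\qquad W_a=\sum_{1\le|J|\le k}\hat f_a(J)^2 .$$
Applying (5) to $f_a/\hat f_a(\emptyset)$, we obtain a density $\psi_a$ with uniform $k$-dimensional marginals such that
$$\|f_a-\psi_a\|_1\le2e^kW_a^{1/2}+|\hat f_a(\emptyset)-1|+\Delta^{1/2}.$$
The last term allows us to choose $\psi_a$ measurably, as the first suitable member of a countable dense set of such densities.

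Draw $a$ as the vector of moduli of $n$ independent standard normal variables, and then draw $\varsigma$ from $\psi_a$. Any $k$ signs are uniform and independent of $a$, so the law of $(a_i\varsigma_i)_{i\le n}$ belongs to $\mathscr G_k$. Its distance from the law of $\epsilon^*$ is $\frac12E\|f_a-\psi_a\|_1=O(\Delta^{1/2})$. □

**Lemma 2.** *Under (2), $r(\mathscr G_k)\to v_k$ for every $k\ge2$.*

**Proof.** For $P\in\mathscr G_k$ the vector $U'\epsilon$ has normal moments up to order $k$. Thus $r(\mathscr G_k)\le v_k$.

For the converse, fix $s,\tau$ as in Lemma 1. Consider $\Theta$-valued estimators $f(W)$ of $\theta$ based on $W=s(\theta+\xi)+\tau g$, where the law $Q\in\mathscr Q_k$ of $\xi$ has finite support.

Each such estimator has maximal risk at least $v_k$. Indeed, by Jensen's inequality the rule $\bar f(t)=Ef(st+\tau g)$, applied to $\theta+\xi$, has no larger risk. The maximal risk of $\bar f$ is unchanged if all $Q\in\mathscr Q_k$ are allowed, because the integrals of finitely many integrable functions can always be reproduced by a finitely supported law (Richter, 1957). Here these functions are the loss and the monomials of degree at most $2\lfloor k/2\rfloor$.

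The functions $f$ form a weakly compact convex subset of $L^2(\gamma_p;R^p)$. For each $(\theta,Q)$ the law of $W$ has a bounded density with respect to $\gamma_p$, so the risk is convex and weakly lower semicontinuous in $f$. By the minimax theorem of Fan (1953), for every $\eta>0$ there is a finitely supported prior on the pairs $(\theta,Q)$ with Bayes risk at least $v_k-\eta$.

To each of these pairs assign the regression parameter $s\theta$ and an error law in $\mathscr G_k$ given by Lemma 1. Up to $o(1)$ in total variation, $Y$ is then distributed as $UW+(I_n-UU')g^*$, and the second summand is independent of $(\theta,Q,W)$. The Bayes rule takes values in $s\Theta$, so its loss is bounded. It follows that $\liminf r(\mathscr G_k)\ge s^2(v_k-\eta)$. Let $\eta\to0$ and $s\to1$. □

We turn to the upper bounds. Call a sequence of statistics $h=h_n(Y)$ a *perturbation* if $E|h|^2$ is bounded uniformly in $n$, $\theta\in\Theta$ and $P\in\mathscr P_k$. Below, $\sum^*$ denotes summation over distinct indices.

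Suppose that $W_i^{(1)},\dots,W_i^{(d)}$ are real functions of $Y_i$, and that the sums $\sum_i|EW_i^{(a)}|$ and $\sum_iE(W_i^{(a)})^2$ are uniformly bounded. Then
$$\sum\nolimits^*W_{i_1}^{(1)}\cdots W_{i_d}^{(d)}\quad\text{is a perturbation whenever } k\ge2d. \tag{7}$$
To see this, expand the square and group the terms according to which indices of the two copies coincide. By $2d$-wise independence, the expectation of each group is bounded by a product of sums $\sum_i|EW_i^{(a)}|$ and $\sum_iE|W_i^{(a)}W_i^{(b)}|$. In particular, the coordinates of $u_iY_i$ may be used as factors in (7).

**Lemma 3.** *Suppose that $r(\mathscr P_k)\to r_L$. For any countable family of real perturbations there are finitely supported priors $\pi_n$ on $\Theta\times\mathscr P_k$ under which*
$$E(1-\theta'B\theta)\to0,\qquad E\theta\theta'\to M,\qquad E[(\theta-M\xi)h]\to0 \tag{8}$$
*for every $h$ in the family.*

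**Proof.** Given finitely many estimators with bounded risks, there is a finitely supported prior under which each has average risk greater than $r(\mathscr P_k)-1/n$. Otherwise the convex hull of their risk vectors could be separated from an open orthant. By convexity of the loss, a convex combination of the estimators would then have maximal risk at most $r(\mathscr P_k)-1/n$.

Add the coordinates of $T$ to the family, and let $e_1,\dots,e_p$ be the standard basis. Enumerate the rules $CT$ and $CT+t\,hA^{-1}e_j$, where $h$ is in the family, $j\le p$ and $t\in\{\pm1,\pm\frac12,\pm\frac13,\dots\}$. Choose $\pi_n$ as above for the first $n$ of them.

The rule $CT$ and (3) give the first limit in (8). The other rules give
$$\liminf_n\ 2t\,E[h\,e_j'(CT-\theta)]\ge-O(t^2).$$
Letting $t\to0$ from both sides, we find that $E[(\theta-CT)h]\to0$. This is the third limit, because $(I+M)(\theta-CT)=\theta-M\xi$. The second follows from $E[(\theta-M\xi)T']=E\theta\theta'-M$. □

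The errors in $\mathscr P_4$ need not have third moments. The next lemma shows that, if $r(\mathscr P_4)\to r_L$, one can nevertheless extract a limiting noise with no skewness.

**Lemma 4.** *Suppose that (2) holds and $r(\mathscr P_4)\to r_L$. Then there are random vectors $\theta,\zeta$ such that*

1. *$\theta'B\theta=1$ almost surely and $E\theta\theta'=M$;*
2. *given $\theta$, the vector $\zeta$ has mean zero, covariance matrix $M^2$ and all third moments zero;*
3. *$Z=C\theta+(I-C)\zeta$ satisfies $E(\theta\mid Z)=Z$.*

**Proof.** Put $w_i=Mu_i$ and $\zeta=M\xi=\sum_iw_i\epsilon_i$, so that $CT=C\theta+(I-C)\zeta$. For $\delta>0$ define
$$\chi_i=1\{|w_i||Y_i|>\delta\},\qquad h_1=\sum_i\chi_iY_iw_i,\qquad h_2=\sum\nolimits^*\chi_iY_ju_j .$$
Write $E_0$ for expectation at a fixed pair $(\theta,P)$, and put $p_i=E_0\chi_i$ and $q_i=E_0(\epsilon_i\chi_i)$. For fixed $\delta$, uniformly in $(\theta,P)$,
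$$p_i=O(|u_i|^2),\qquad E_0|\chi_iY_iw_i|=O(|u_i|^2),\qquad |q_i|\le p_i^{1/2}.$$
By (7), $h_1$ and $h_2$ are perturbations. Apply Lemma 3 to their coordinates for all rational $\delta>0$, and to $\cos(t'CT)$ and $\sin(t'CT)$ for all rational vectors $t$.

Three-wise independence gives
$$\begin{aligned}
E_0[(\theta-\zeta)'Bh_1]&=\sum_iq_i\,\theta'Bw_i-\sum_iw_i'Bw_i\,E_0(\epsilon_i^2\chi_i)+O(\Delta),\\
E_0[(\theta-\zeta)'Bh_2]&=\sum\nolimits^*\big(p_i\mu_j\,\theta'Bu_j-q_i\mu_j\,w_i'Bu_j-p_i\,w_j'Bu_j\big)\\
&=(\theta'B\theta-1)\sum_ip_i-\sum_iq_i\,\theta'Bw_i+O(\Delta).
\end{aligned}$$
We used $\sum_j\mu_ju_j=\theta$ and $\sum_jw_j'Bu_j=\operatorname{tr}(BM)=1$. Each remainder is bounded by a multiple of $\sum_i|u_i|^4\le p\Delta$.

When the two expressions are added, the sums involving $q_i$ cancel, and the two remaining terms are non-positive. After averaging over $\pi_n$, (8) therefore yields $\sum_i|w_i|^2E(\epsilon_i^2\chi_i)\to0$ for every rational $\delta>0$. Since $|w_i||\mu_i|=O(\Delta)$, there is a sequence $\delta_n\to0$ such that
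$$\sum_i|w_i|^2E\big[\epsilon_i^2\,1\{|w_i||\epsilon_i|>\delta_n\}\big]\to0. \tag{9}$$

Let $\tilde\epsilon_i$ be $\epsilon_i1\{|w_i||\epsilon_i|\le\delta_n\}$ minus its $E_0$-mean, and put $\tilde\zeta=\sum_iw_i\tilde\epsilon_i$. By (9), $E|\zeta-\tilde\zeta|^2\to0$. Given $(\theta,P)$, the summands of $\tilde\zeta$ are centred, 4-wise independent and bounded by $2\delta_n$, and their total variance is at most $\operatorname{tr}M^2$. Hence the conditional third moments of $\tilde\zeta$ are $O(\delta_n)$ and its conditional fourth moments are uniformly bounded.

Along a subsequence, $(\theta,\zeta)$ and $(\theta,\tilde\zeta)$ converge in law to a common limit, which we again denote by $(\theta,\zeta)$. Property 1 follows from (8). Polynomials of degree at most three in $\tilde\zeta$ are uniformly integrable. Multiplying them by continuous functions of $\theta$ and passing to the limit gives property 2. Finally, (8) gives $E[(\theta-Z)\exp(\mathrm i\,t'Z)]=0$ for rational $t$, and hence for all $t$. This is property 3. □

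We can now prove the main theorem.

**Theorem 2.** *Consider model (1) with positive definite $A$ and $B$ and with designs satisfying (2). Fix $k\ge2$ and let $\mathscr G_k\subset\mathscr E\subset\mathscr P_k$.*

*(i) If $k\le3$, then $r(\mathscr E)$ and $r(\mathscr P)$ both tend to $v_2$. In particular, $r(\mathscr E)\to r_L$ under Condition 1.*

*(ii) If $k\in\{4,5\}$, then $r(\mathscr E)\to r_L$ when Condition 2 holds, and $\limsup r(\mathscr E)<r_L$ when it does not.*

*(iii) If $k\ge6$, then $\limsup r(\mathscr E)<r_L$.*

**Proof.** *Part (i).* We have $r(\mathscr G_3)\le r(\mathscr E)\le r(\mathscr P)\le v_2$. By Lemma 2 and (4), the first term tends to $v_3=v_2$. Under Condition 1, $r(\mathscr P)=r_L$ by Theorem 2 of Wilczyński (2007).

For part (ii) we work in an orthonormal eigenbasis of $M$. Let $m_1,\dots,m_d$ be the positive eigenvalues and put $c_i=m_i/(1+m_i)$.

*Sufficiency in (ii).* By Condition 2(a) we may choose the basis so that $B_{ij}=0$ for distinct $i,j\le d$. We use the prior of Wilczyński on the vertices of a box, with a different error law. By Condition 2(b),
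$$c_i(3-2c_i)=1-(1-c_i)(1-2c_i)\le1 .$$
Let $\nu_i$ put mass $1/(6-4c_i)$ at each of the points $\pm\{c_i(3-2c_i)\}^{1/2}$ and the remaining mass at zero. Take independent pairs $(x_i,z_i)$, $i\le d$, with
$$\Pr(x_i=x,\ z_i=z)=\tfrac12(1+xz)\,\nu_i(\{z\}),\qquad x=\pm1 .$$
Then $E(x_i\mid z_i)=z_i$. Given $x_i$, the first four moments of $z_i$ are
$$c_ix_i,\qquad c_i,\qquad(3c_i^2-2c_i^3)x_i,\qquad3c_i^2-2c_i^3 .$$
The first three are those of $N(c_ix_i,\,c_i(1-c_i))$. The fourth is smaller than the normal value $3c_i^2-2c_i^4$.

For $i\le d$ put
$$\theta_i=m_i^{1/2}x_i,\qquad \xi_i=\frac{z_i-c_ix_i}{\{c_i(1-c_i)\}^{1/2}}.$$
For $i>d$ put $\theta_i=0$ and take independent standard normal $\xi_i$. Then $\theta'B\theta=\operatorname{tr}(BM)=1$ and $E\theta\theta'=M$.

Given $\theta$, all moments of $\xi$ up to order four are standard normal, except that $E(\xi_i^4\mid\theta)\le3$. In a non-negative polynomial of degree at most four, the pure fourth powers have non-negative coefficients. So the conditional law of $\xi$ belongs to $\mathscr Q_4=\mathscr Q_5$.

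For $T=\theta+\xi$ and $i\le d$ we have $c_iT_i=m_i^{1/2}z_i=E(\theta_i\mid T)$. Thus $CT$ is the Bayes rule, and its Bayes risk is $\operatorname{tr}(CAC)+\operatorname{tr}(GM)=r_L$. Hence $v_5\ge r_L$. Since $r(\mathscr G_5)\le r(\mathscr E)\le r_L$, Lemma 2 gives $r(\mathscr E)\to r_L$.

*Necessity in (ii).* Suppose that $\limsup r(\mathscr E)=r_L$. Then $r(\mathscr P_4)\to r_L$ along a subsequence, and Lemma 4 provides $\theta$ and $Z$. Both are bounded, since $Z=E(\theta\mid Z)$. For $i,j\le d$ put
$$x_i=m_i^{-1/2}\theta_i,\qquad z_i=m_i^{-1/2}Z_i,\qquad \eta_i=z_i-c_ix_i,\qquad b_{ij}=(m_im_j)^{1/2}B_{ij}.$$
Then
$$Exx'=I,\qquad x'bx=\operatorname{tr}b=1,\qquad E(x\mid z)=z.$$
Given $x$, the vector $\eta$ has mean zero, covariance matrix $\operatorname{diag}\{c_i(1-c_i)\}$ and third moments zero.

Define the symmetric array
$$\kappa_{ijrs}=E(x_ix_jx_rx_s)-\delta_{ij}\delta_{rs}-\delta_{ir}\delta_{js}-\delta_{is}\delta_{jr}.$$
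Conditioning first on $z$ and then on $x$, we obtain
$$\begin{aligned}
E(z_iz_jz_rz_s)&=E(x_iz_jz_rz_s)\\
&=c_jc_rc_s\,\kappa_{ijrs}+c_ic_r\,\delta_{ij}\delta_{rs}+c_ic_j(\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr}).
\end{aligned}$$
The left side and the last two terms are symmetric in $i,j$. Hence $(c_i-c_j)\kappa_{ijrs}=0$, and by the symmetry of $\kappa$,
$$\kappa_{ijrs}=0\quad\text{unless } c_i=c_j=c_r=c_s. \tag{10}$$
On the other hand, $x'bx=\operatorname{tr}b=1$ implies
$$\sum_{r,s}b_{rs}\kappa_{ijrs}=-2b_{ij}. \tag{11}$$
It follows that $b_{ij}=0$ whenever $c_i\ne c_j$. So $C$ commutes with $CBC$, which is Condition 2(a).

Next fix a positive eigenvalue $c$ of $C$. Let $x_J,z_J,\eta_J,b_J$ be the blocks indexed by $J=\{i:c_i=c\}$. By (10) and (11),
$$\operatorname{Var}(x_J'b_Jx_J)=\sum_{i,j,r,s\in J}b_{ij}b_{rs}\kappa_{ijrs}+2\operatorname{tr}b_J^2=0 .$$
Put $V=x_J'b_Jz_J$. As $x_J'b_Jx_J$ is constant, $V-EV=x_J'b_J\eta_J$, and so
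$$\operatorname{Var}V=c(1-c)\operatorname{tr}b_J^2>0.$$
Its conditional mean is
$$\bar V=E(V\mid z)=z_J'b_Jz_J=c^2x_J'b_Jx_J+2c\,x_J'b_J\eta_J+\eta_J'b_J\eta_J .$$
Because the conditional third moments of $\eta$ vanish,
$$2c\operatorname{Var}V=\operatorname{Cov}(V,\bar V)=\operatorname{Var}\bar V\le\operatorname{Var}V .$$
Therefore $c\le1/2$, which is Condition 2(b).

*Part (iii).* Suppose that $r(\mathscr P_6)\to r_L$ along a subsequence. By (7),
$$h=\sum\nolimits^*(u_i'Bu_j)\,Y_iY_jY_l\,u_l-T$$
is a perturbation. At a fixed pair $(\theta,P)$, restoring the terms with repeated indices costs $O(\Delta)$, and we get
$$E_0h=(\theta'B\theta-1)\theta+O(\Delta),\qquad E_0(\xi h')=2B\theta\theta'+(\theta'B\theta-1)I+O(\Delta).$$
Apply Lemma 3 to the coordinates of $h$. The first two limits in (8) give $E[(\theta-M\xi)h']\to-2MBM$. This matrix is non-zero because $\operatorname{tr}(BM)=1$ and $B>0$, which contradicts the third limit. □

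The assumption on the leverages cannot simply be omitted. If $n=p$ and $X,A,B$ are diagonal, the least favourable errors of Wilczyński are independent, and $r(\mathscr P_k)=r_L$ for every $k$.

## 3. The role of commutation

We return to the original matrices and make Condition 2 explicit in two cases. For a symmetric matrix, $(\cdot)_+$ denotes its positive part.

**Corollary 1.** *Let $A$ and $B$ be positive definite.*

*(i) Suppose that Condition 1 holds, and let $\mu$ be the smallest eigenvalue of $A^{-1}B$. Then Condition 2 is equivalent to*
$$\rho\le\sigma^2\operatorname{tr}\{S^{-1}(2\mu^{1/2}A^{1/2}B^{1/2}-B)_+\}.$$

*(ii) If $K$ is non-singular, then Condition 2(a) is equivalent to $AS^{-1}B=BS^{-1}A$.*

**Proof.** (i) By Blaker (2000), $K=(I-hB^{1/2}A^{-1/2})_+$, where $h>0$ solves
$$\sigma^2\operatorname{tr}\{S^{-1}(h^{-1}A^{1/2}B^{1/2}-B)_+\}=\rho.$$
Thus (a) is automatic, and (b) means that $h^{-1}\le2\mu^{1/2}$. The left side of the equation is strictly increasing in $h^{-1}$ wherever it is positive, which gives the claim.

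(ii) In the canonical form we must show that $CB=BC$ if and only if $AB=BA$. Since $M>0$, $G\le\lambda B$ and $\operatorname{tr}\{(\lambda B-G)M\}=0$, we have $A=\lambda(I-C)^{-1}B(I-C)^{-1}$. So $CB=BC$ implies $AB=BA$. Conversely, if $A$ and $B$ are diagonal in one orthonormal basis, the maximization in Theorem 1 is invariant under sign changes of the coordinates. Its unique solution $M$ is then diagonal. □

For example, let $A=B=I$. Under (2), the minimax linear estimator is asymptotically minimax for 4-wise or 5-wise independent errors exactly when $\rho\le\sigma^2\operatorname{tr}(X'X)^{-1}$. In words, the squared radius of the ball must not exceed the risk of least squares.

Condition 2(a) does not follow from 2(b). In the canonical form, take $0<M\le I$ and a matrix $B>0$ that satisfies $\operatorname{tr}(BM)=1$ and does not commute with $M$. For $A=(I+M)B(I+M)$ we get $G=B$, so $M$ is the maximizer in Theorem 1. Here (b) holds and (a) fails.

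In the example of Wilczyński (2007, Section 3), $S=I$, the matrix $K$ is non-singular and $AB\ne BA$. His prior shows that $v_2=r_L$. For designs satisfying (2) with these matrices, the linear estimator therefore remains asymptotically minimax under 3-wise independence. By Corollary 1(ii) and Theorem 2(ii), it loses this property under 4-wise independence.

## 4. The case of a single coefficient

Theorem 2 does not give the size of the improvement over $r_L$. We now quantify it for $p=1$, in the canonical form with $A=1$ and $\Theta=[-m,m]$. Put $t=m^2$. Then $v_2=v_3=r_L=t/(1+t)$, and Condition 2 reads $t\le1$. Recall that $v_4$ is the common limit of $r(\mathscr G_4)$ and $r(\mathscr G_5)$.

**Proposition 1.** *(i) If $1\le t\le8/7$, then $v_4=2t/(t^2+3)$.*

*(ii) As $t\to\infty$, $v_4=1-\pi^2/t+o(1/t)$, whereas $v_3=1-1/t+o(1/t)$.*

*(iii) If $t=1$ and (2) holds, then $r(\mathscr G_5)\to1/2$, whereas $\limsup r(\mathscr P_6)\le6/13$.*

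**Proof.** (i) Put $D=t^2+3$. For a quadratic polynomial $q$, its Hermite expansion and the Cauchy–Schwarz inequality give
$$q(-m)^2\le\Big\{1+t+\frac{(t-1)^2}{2}\Big\}\int q^2\,d\gamma_1=\frac D2\int q^2\,d\gamma_1 .$$
Every non-negative polynomial of degree at most four on the line is a sum of such squares. For any $0<w<2/D$, the separation argument in Lemma 1 therefore gives a law in $\mathscr Q_4$ with mass at least $w$ at $-m$. Use this law at $\theta=m$ and its reflection at $\theta=-m$. In both cases the observation is zero with probability at least $w$, so $v_4\ge wt$. Hence $v_4\ge2t/D$.

For the upper bound put $a=2t^2/D$, $b=m(t-1)/D$ and $q(y)=m-ay+by^2$. Let $f(y)$ be the projection of $ay$ on $[-m,m]$. Since $b\ge0$, we have $|f(y)\mp m|\le|q(\pm y)|$. Consequently
$$\begin{aligned}
(f(y)-\theta)^2&\le\frac{m+\theta}{2m}\,q(y)^2+\frac{m-\theta}{2m}\,q(-y)^2-t+\theta^2\\
&=(ay-\theta)^2+2mby^2-2ab\theta y^3/m+b^2y^4 .
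\end{aligned}$$
This polynomial is non-negative, so the risk of $f$ over $\mathscr Q_4$ is at most its mean under $N(\theta,1)$. With $s=\theta^2$, that mean is
$$a^2+(1-a)^2s+2mb(1+s)-2ab(s^2+3s)/m+b^2(s^2+6s+3).$$
It is concave in $s$. At $s=t$ its value is $2t/D$ and its derivative is $(9+2t^2-4t^3-3t^4)/D^2$, which is positive for $1\le t\le8/7$. Its maximum on $[0,t]$ is therefore $2t/D$.

(ii) For a standard normal error the minimax risk is $1-\pi^2/t+o(1/t)$ (Bickel, 1981), and this bounds $v_4$ from below. For the upper bound we use an estimator of the type in that paper. Fix $0<a<\pi/2$ and a smooth compactly supported function $\psi$ equal to $2a\tan(au)$ on $[-1,1]$. Put $f(y)=y-m^{-1}\psi(y/m)$.

Every law in $\mathscr Q_4$ has fourth moment at most 3. It also has mean zero and variance one, as is seen by using the polynomials $(1+\varepsilon y)^2$ and $(1+\varepsilon y^2)^2$ with $\varepsilon\to0$ from both sides. With $u=\theta/m$, Taylor's formula shows that the risk of $f$ is
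$$1+t^{-1}\{\psi(u)^2-2\psi'(u)\}+O(t^{-3/2})=1-4a^2/t+O(t^{-3/2}),$$
uniformly over $\Theta$ and $\mathscr Q_4$. Let $t\to\infty$ and then $a\to\pi/2$.

(iii) The first claim follows from Theorem 2(ii). For the second, use the estimator $(15T-H)/26$, where
$$H=\sum\nolimits^*u_iu_ju_lY_iY_jY_l=T^3-3T\sum_iu_i^2Y_i^2+2\sum_iu_i^3Y_i^3 .$$
Each monomial of its loss involves at most six errors, each to a power at most two. Its risk under any $P\in\mathscr P_6$ thus equals its risk under independent normal errors. Under those errors $H-(T^3-3T)\to0$ in $L^2$, uniformly in $|\theta|\le1$. The risk therefore converges uniformly to
$$\frac{\theta^6+31\theta^4+49\theta^2+231}{676}\le\frac6{13}.\qquad\square$$
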